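# Optimal Accuracy of Sampled Sliding-Mode Control with an Uncertain Control Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified implicit super-twisting controller attains the best steady-state error that sampling permits, provided that the control coefficient of the plant is known. This paper determines what is achievable when that coefficient varies arbitrarily in a known interval $[b_m,b_M]$, with $b_m>0$ and ratio $\kappa=b_M/b_m$. The plant is a chain of $n$ integrators with a matched $L$-Lipschitz perturbation, noise-free state samples and a zero-order hold of period $h$. The smallest worst-case steady-state error of any deterministic causal controller is proven to be $\kappa^{n-1/2}b_MLh^{n+1}$, up to factors that depend only on $n$. This order is attained by an explicit reset controller, which does not use $L$ and has no discretization chattering. For $n=1$ and known $L$, the optimal error is $(\mu+o(1))\sqrt\kappa\,b_MLh^2$ as $\kappa\to\infty$, where $\mu=\frac12\sqrt{\sqrt{29}-2}\approx0.92$. The usual super-twisting structure, consisting of static nonlinearities and one integrator acting against the sign of the error, attains at best the order $\kappa\,b_MLh^2$.

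## I. Introduction

Sliding-mode control is meant to cope with two kinds of uncertainty: a matched perturbation and an unknown control coefficient. In continuous time, super-twisting control handles both [1], [2]. Under sampling a residual error is unavoidable, and its size is the main criterion for comparing implementations.

Andritsch *et al.* [3] listed requirements for a discrete-time Super-Twisting Controller (STC). Those concerning the steady state are:

- Lipschitz-continuous perturbations are rejected, even unbounded ones,
- the error vanishes in the undisturbed case, i.e., there is no discretization chattering,
- the error is of second order in the sampling time, and
- the error does not grow when the gains are chosen for an overestimated perturbation.

Their modified implicit discretization meets these requirements, and no causal controller has a better worst-case accuracy [4]. The approach was recently carried over to relative degree two [5]. All three works obtain their accuracy from a dead-beat law, which needs the exact control coefficient.

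This raises three questions for an uncertain coefficient. Can the listed properties be kept? Which accuracy is then possible? Can a better discretization of the STC reach it?

These questions are answered here for noise-free state samples and for coefficients with known positive bounds but no bound on their rate of change. The properties can be kept at every relative degree $n$, with accuracy order $n+1$ in the sampling time. The uncertainty costs a factor of exact order $\kappa^{n-1/2}$, where $\kappa$ is the ratio of the bounds. For $n=1$, the leading constant for large $\kappa$ is determined as well. The controller structure considered in [3], with an integrator acting against the sign of the error, loses a further factor of order $\sqrt\kappa$, however its functions and gains are chosen.

Section II states the problem and reviews earlier results. Section III introduces and analyzes the controller. Section IV compares it with the limits that hold for all controllers and for the super-twisting structure. The longer proofs are in the appendices.

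### Mathematical Notations

The abbreviations $a_+=\max(a,0)$ and $\mathrm D=\mathrm d/\mathrm dt$ are used, and $\|\cdot\|$ is the maximum norm. A superscript $+$ marks the value of a variable at the next sample.

## II. Related Work

Consider a sliding variable $x$ of relative degree $n\ge1$, governed by

$$x^{(n)}=b(t)\,\big(u+\varphi(t)\big),\qquad 0<b_m\le b(t)\le b_M,\qquad|\dot\varphi(t)|\le L. \tag{1}$$

The coefficient $b$ is measurable, the perturbation $\varphi$ is Lipschitz continuous, and both are unknown. Let $\kappa=b_M/b_m$. The input is held, i.e., $u(t)=u_k$ for $kh\le t<(k+1)h$.

A *controller* $\mathcal C$ is any deterministic rule that computes $u_k$ from the samples of $x,\dots,x^{(n-1)}$ at the times $0,h,\dots,kh$. It may be discontinuous and time-varying, may have unlimited memory, and may depend on $h$, $L$, $b_m$ and $b_M$. Its worst-case steady-state errors and their optimal values are

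$$E_i(\mathcal C)=\sup\ \limsup_{t\to\infty}|x^{(i)}(t)|,\qquad E_i^*=\inf_{\mathcal C}E_i(\mathcal C),\qquad 0\le i<n. \tag{2}$$

The supremum runs over all initial states and all $b,\varphi$ admitted by (1).

### A. Discretizations with One Controller State

For $n=1$ and $x_k=x(kh)$, discretizations of the STC are written in [3] as

$$u_k=-\alpha\Psi_1(x_k)+\nu_{k+1},\qquad \nu_{k+1}=\nu_k-h\beta\Psi_2(x_k), \tag{3}$$

with gains $\alpha,\beta>0$. Here, (3) is said to have the *super-twisting structure* if $x\Psi_2(x)\ge0$ for all $x$. Nothing else is required of the functions $\Psi_1,\Psi_2$.

This class contains the explicit Euler scheme and the matching, semi-implicit, low-chattering and modified implicit schemes compared in [3]. The original implicit scheme [6] is not of this form, but its error grows with the amplitude of $\varphi$ even for $b=1$ [3], [4].

Near $x_k=0$, the modified implicit controller is $u_k=\nu_k-2x_k/h$, $\nu_{k+1}=\nu_k-x_k/h$. For constant $b$, the closed loop has the characteristic polynomial $z^2+(2b-2)z+1-b$. It is dead-beat only for $b=1$ and unstable for $b>4/3$.

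### B. Accuracy Limits for a Known Coefficient

For $b=1$ and $n=1$, Seeber and Andritsch [4] prove that the controller of [3] attains the best possible error $Lh^2$. For $b=1$ and $n=2$, Zapf *et al.* [5] prove the lower bound $7Lh^3/24$ and give a controller of the same order. Both lower bounds use perturbations that the controller cannot tell apart, and [5] concatenates such perturbations to bound the limit superior. These two ideas are also used below.

### C. Uncertain Coefficients

Homogeneous sliding-mode controllers keep their accuracy orders in $h$ under an uncertain coefficient [7], with constants that depend on the gains. Low-chattering discretizations of such controllers are developed in [8]. Under sampling, an upper bound on the coefficient is known to be necessary [9]. These works do not determine how the best accuracy depends on $\kappa$.

## III. Proposed Discrete-Time Controller

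Time is measured in units of $h$, $x$ in units of $b_Mh^n$, and $b$ in units of $b_M$. Then $h=1$, $b(t)\in[\rho,1]$ with $\rho=1/\kappa$, and $\varphi$ has the Lipschitz constant $\ell=Lh$. These units are used everywhere except in the statements of the theorems.

Let $v=x^{(n-1)}$. By the mean value theorem for integrals, the measured increment $d_k=v(k+1)-v(k)$ satisfies

$$d_k=b_ke_k,\qquad b_k\in[\rho,1],\qquad e_k=u_k+\varphi(\tau_k) \tag{4}$$

for some $\tau_k\in[k,k+1]$. It reveals the sign of the compensation error $e_k$, but its size only up to the factor $\kappa$. The differences $\delta_k=\varphi(\tau_k)-\varphi(\tau_{k-1})$ satisfy $|\delta_k|\le2\ell$.

Define

$$\lambda=\frac1{\sqrt\kappa},\qquad \varepsilon=\frac{\lambda}{700},\qquad\theta=\frac{\lambda\varepsilon}{2^{n+2}},\qquad s=(\mathrm D+\theta)^{n-1}x. \tag{5}$$

The sample $s_k=s(k)$ is a linear combination of the measured states, and $s_k=x_k$ for $n=1$. The proposed controller starts from $y_0=0$ and any $u_0$. For $k\ge1$ it is

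$$\begin{aligned}y_k&=\begin{cases}d_{k-1}+(1-\lambda)y_{k-1}&\text{if }d_{k-1}y_{k-1}>0,\\ d_{k-1}&\text{otherwise,}\end{cases}\\ u_k&=u_{k-1}-\tfrac12y_k-\varepsilon s_k.\end{aligned} \tag{6}$$

None of its parameters depends on $L$. The state $y_k$ is a leaky sum of the increments of $v$ since their last change of sign. Resetting at a sign change goes back to Clegg [10]. Referring the control action to the last extremum is the idea of the sub-optimal algorithm [11].

From (4) and (6),

$$e_k=e_{k-1}-\tfrac12y_k+w_k,\qquad k\ge1, \tag{7}$$

with $w_k=\delta_k-\varepsilon s_k$. The following proposition treats $w_k$ as a free input. It shows that this inner loop has a gain of order at most $\sqrt\kappa$, and that a one-signed input moves $v$ in its own direction for every sequence $b_k$.

**Proposition 1.** *Let $d_k=b_ke_k$ with $b_k\in[\rho,1]$, let $y_k$ obey (6), and let $e_k$ obey (7) with an arbitrary input $w_k$. Let $W>0$ and $Y=28W/\lambda$.*

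*(a) If $|e_0|\le Y/2$ and $|w_k|\le W$ for $1\le k\le m$, then $|e_k|,|y_{k+1}|\le Y$ for $0\le k\le m$.*

*(b) If $\limsup|w_k|<W$, then $|e_k|,|y_k|\le Y$ for all large $k$.*

*(c) Let $1\le j<m$. If $w_k\le0$ for $j\le k<m$, and $|e_k|,|y_{k+1}|\le Y$ for $j-1\le k<m$, then*

$$\sum_{k=j}^{m-1}d_k\le7Y+2\lambda\sum_{k=j}^{m-1}w_k. \tag{8}$$

*Proof.* By (6), $y_{k+1}$ has the sign of $e_k$ and vanishes with it. A *run* is a maximal set of consecutive indices on which $e_k$ has the same nonzero sign. By symmetry, consider a positive run starting at $i$. Put $A=|y_i|$ if $i\ge1$, and $A=2e_0$ if $i=0$.

It is first shown that, as long as $w_k\le W$ has held within the run,

$$e_k\le\frac A2+\frac{3W}\lambda,\qquad y_{k+1}\le\frac{3A}4+\frac{7W}\lambda. \tag{9}$$

In this claim $W=0$ is allowed. At the start, $e_i\le A/2+W$ and $y_{i+1}=d_i$. Define

$$\zeta_i=2W,\qquad \zeta_k=(2W-y_k)_+\ \ (k>i),\qquad \Phi_k=e_k+\frac{1-\lambda}{2\lambda}\zeta_k.$$

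For $k>i$, (7) gives $e_k\le e_{k-1}+\zeta_k/2$ and hence $\Phi_k\le e_{k-1}+\zeta_k/(2\lambda)$. If $e_{k-1}\ge2W/\lambda$, then $d_{k-1}\ge2\lambda W$, because $\rho=\lambda^2$. In that case (6) yields $\zeta_k\le(1-\lambda)\zeta_{k-1}$, so $\Phi_k\le\Phi_{k-1}$. Otherwise, $\zeta_k\le2W$ yields $\Phi_k\le3W/\lambda$. Thus

$$\Phi_k\le\max(\Phi_{k-1},\,3W/\lambda). \tag{10}$$

Since $\Phi_i\le A/2+W/\lambda$, the first bound in (9) follows.

Next, $y_{i+1}\le e_i$, and for $k>i$,

$$y_{k+1}\le y_k+e_k\le\tfrac12y_k+e_{k-1}+W.$$

This gives $y_{i+2}\le\frac32e_i+W$. For $k\ge i+2$, insert $y_k\le y_{k-1}+e_{k-1}$ and then use (7) and $y_{k-1}>0$ to get

$$y_{k+1}\le\tfrac12y_{k-1}+\tfrac32e_{k-1}+W\le\tfrac32e_{k-2}+\tfrac52W. \tag{11}$$

Together with the first bound, this proves the second bound in (9).

(a) The value $A$ of a run with $i\ge1$ is either zero or the last value $|y_{k+1}|$ of the preceding run. By (9), consecutive runs therefore satisfy $A_{\rm next}\le\frac34A+\frac14Y$. Hence $A\le Y$ for all runs concerned, and (9) gives the claim.

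(b) Choose $0<W'<W$ with $|w_k|\le W'$ for large $k$, and apply the above with $W'$. If $e_k$ eventually vanishes, there is nothing to prove. If there are infinitely many runs, then $\limsup A\le28W'/\lambda<Y$, and (9) gives the claim.

There remains an infinite run, say a positive one. It contains arbitrarily large $k$ with $e_k<3W'/\lambda$. Otherwise $\liminf y_k\ge3W'$, and (7) would force $e_k\to-\infty$. At such an index, $\Phi_k\le4W'/\lambda$. By (10) this bound persists, and (11) completes the argument.

(c) Let $r_k=y_k$ if $d_ky_k\le0$, and $r_k=0$ otherwise. Then $d_k=y_{k+1}-y_k+\lambda y_k+(1-\lambda)r_k$. Summing over $j\le k<m$ and using (7) gives

$$\sum d_k=y_m-y_j+2\lambda(e_{j-1}-e_{m-1})+2\lambda\sum w_k+(1-\lambda)\sum r_k.$$

A term $r_k$ is positive only if a positive run ends at $k-1$. If that run starts at $i\ge j$, then $r_i=y_i\le0$, and (9) with $W=0$ gives $r_k+r_i\le0$. At most one such run starts before $j$, and it contributes at most $Y$. Hence $\sum r_k\le Y$, which proves (8). ∎

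**Theorem 2.** *Let $n\ge1$, $\kappa\ge1$, $h>0$ and $L\ge0$. For every initial state and all $b,\varphi$ admitted by (1), the controller (5), (6) keeps the plant state and $u+\varphi$ bounded, and*

$$\limsup_{t\to\infty}|x^{(i)}(t)|\le C_n\,\kappa^{n-i-1/2}\,b_MLh^{n+1-i},\qquad0\le i<n,$$

$$\limsup_{t\to\infty}|u(t)+\varphi(t)|\le281\sqrt\kappa\,Lh,$$

*where $C_n=5600\,(700\cdot2^{n+2})^{n-1}$. For constant $\varphi$, the plant state and $u+\varphi$ converge to zero, and they stay small if they start small. There is thus no discretization chattering.*

The proof is given in Appendix A. Since the controller does not use $L$, the bounds hold with the actual Lipschitz constant of the perturbation.

Like the dead-beat law in [3], the controller (6) has a high gain and is intended for the vicinity of the sliding set. It may be switched on after any reaching phase. If $x^{(i)}=O(h^{n+1-i})$ and $u+\varphi=O(h)$ at that moment, then these orders persist by the transient bound (14) in Appendix A.

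## IV. Evaluation Against Accuracy Limits

The comparisons in this section concern worst cases over whole classes of controllers, so they are made analytically. Throughout, $L>0$.

### A. Arbitrary Controllers

**Theorem 3.** *For all $n\ge1$, $\kappa\ge1$ and $h>0$, every controller satisfies*

$$E_i(\mathcal C)\ge\frac{\kappa^{n-i-1/2}}{24\,(8n)^{n-i-1}}\;b_MLh^{n+1-i},\qquad0\le i<n.$$

*This remains true if $u_k$ may depend on the entire trajectory of $x$ on $[0,kh]$.*

The proof is given in Appendix B. By Theorems 2 and 3, the proposed controller is optimal up to a factor depending only on $n$. This holds simultaneously for all plant states and all $L$, uniformly in $h$ and $\kappa$.

The half-integer exponent has a simple interpretation. Let $\ell=1$ and suppose that a controller keeps $|u+\varphi|\le P$. A step in which the sign of $u+\varphi$ is unknown may move $v$ the wrong way by a fixed amount, because $b$ may be large. A step with a safe sign regains only about $P/\kappa$, because $b$ may be small, and it need not reveal anything about $\varphi$. After about $P$ safe steps, the uncertainty about $\varphi$ exceeds $P$. Regaining the loss in time therefore requires $P^2$ to be at least of order $\kappa$.

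### B. Sharp Constant for Relative Degree One

For $n=1$, the quotient $E_0^*/(b_MLh^2)$ depends only on $\kappa$, by scaling.

**Theorem 4.** *For $n=1$,*

$$\lim_{\kappa\to\infty}\frac{E_0^*}{\sqrt\kappa\;b_MLh^2}=\mu,\qquad\mu=\tfrac12\sqrt{\sqrt{29}-2}=0.9199\ldots$$

The proof is given in Appendix C. It constructs controllers that approach this constant. Unlike (6), they use $L$.

### C. Controllers with the Super-Twisting Structure

**Theorem 5.** *Let $n=1$ and $\kappa\ge1$. Every controller (3) with $x\Psi_2(x)\ge0$ satisfies*

$$E_0(\mathcal C)\ge\frac{\kappa-13}{16}\,b_ML h^2.$$

*Some controller of this class with linear $\Psi_1,\Psi_2$ satisfies $E_0(\mathcal C)\le21\,\kappa\,b_MLh^2$.*

The proof is given in Appendix D. The super-twisting structure contains an optimal controller for $\kappa=1$ [3], [4]. For large $\kappa$, it misses the optimum by a factor of order $\sqrt\kappa$. Within this structure, no choice of nonlinearities improves on a linear PI controller by more than a constant factor as $\kappa\to\infty$.

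## V. Conclusion

For integrator chains with a Lipschitz perturbation and an arbitrarily varying coefficient in $[b_m,b_M]$, the best sampled-data accuracy has the order $\kappa^{n-1/2}b_MLh^{n+1}$. A reset controller attains this order without knowing $L$ and without discretization chattering. For relative degree one, the asymptotically sharp constant was found, and the super-twisting structure was shown to be unable to reach the optimal order in $\kappa$.

The constants in Theorem 2 are not optimized, so that theorem certifies an advantage over (3) only for very large $\kappa$. For constant perturbations, asymptotic rather than finite-time convergence is established. The lower bounds use rapidly varying coefficients. Slowly varying coefficients, measurement noise, and output feedback for $n\ge2$ are left open.

## Appendix A: Proof of Theorem 2

Let $\xi_i=\theta^{n-1-i}(\mathrm D+\theta)^ix$ for $0\le i<n$. Then $\xi_{n-1}=s$, and $\dot\xi_i=\theta(\xi_{i+1}-\xi_i)$ for $i<n-1$. These are first-order low-pass filters of unit gain. Hence

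$$\|\xi(t)\|\le\max\Big(\|\xi(0)\|,\ \sup_{[0,t]}|s|\Big),\qquad\limsup\|\xi\|=\limsup|s|. \tag{12}$$

Expanding $\mathrm D^n=((\mathrm D+\theta)-\theta)^n$ gives

$$x^{(n)}=\dot s+\theta s+\theta\sum_{i<n}\binom ni(-1)^{n-i}\xi_i.$$

Therefore $|\dot s-\dot v|\le2^n\theta\|\xi\|=\lambda\varepsilon\|\xi\|/4$.

**Basic estimate.** Let $S>0$ satisfy $S\ge8\ell/\varepsilon$. Put $W=\frac54\varepsilon S$, so that $Y=S/20$ in Proposition 1. Consider a time interval, starting at a sample, on which $\|\xi\|\le S$ and $|e_k|,|y_{k+1}|\le Y$.

Within one sampling period, $|u+\varphi|\le Y+\ell$. Thus $s$ changes by at most $Y+\ell+\lambda\varepsilon S/4\le0.051S$.

If $s_k>S/2$ for $j\le k<m$, then $w_k\le2\ell-\varepsilon S/2\le-\varepsilon S/4$ for these $k$. When $j-1$ and $m$ lie in the interval, (8) yields

$$s_m-s_j\le0.35S-(m-j)\,\lambda\varepsilon S/4. \tag{13}$$

Consequently, once a sample satisfies $s_k\le S/2$, the bound

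$$s(t)\le(0.5+0.051+0.35+0.051)S<0.96S$$

holds for the rest of the interval. The same is true for $-s$.

**Boundedness.** Let $S>0$ be at least $\max(8\ell/\varepsilon,\,2\|\xi(0)\|,\,40|e_0|)$. Suppose that $\|\xi\|$ first reaches $S$ at time $t^*$. Then $|w_k|\le W$ for $k\le t^*$, so Proposition 1(a) makes the basic estimate applicable on $[0,t^*]$. With (12) it gives $\|\xi(t^*)\|\le0.96S$, a contradiction. Hence, for every such $S$ and all $t\ge0$,

$$\|\xi(t)\|\le S,\qquad|u(t)+\varphi(t)|\le S/20+\ell. \tag{14}$$

For $\ell=0$, this also proves the stability claim.

**Steady state.** Let $S^*=\limsup|s|$ and suppose that $S^*>8\ell/\varepsilon$. Take $S=1.01S^*$. By (12) and Proposition 1(b), the basic estimate applies from some time on. By (13), $s_k$ cannot remain above $S/2$, and likewise it cannot remain below $-S/2$. Hence $S^*\le0.96S<S^*$, a contradiction. This proves

$$\limsup\|\xi\|\le8\ell/\varepsilon=5600\sqrt\kappa\,\ell.$$

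The binomial expansion of $\mathrm D^i$ gives $|x^{(i)}|\le2^i\theta^{\,i+1-n}\|\xi\|$, and $1/\theta=700\cdot2^{n+2}\kappa$. Multiplying by $b_Mh^{n-i}$ restores the original units and yields the state bounds. Finally, $\limsup|w_k|\le10\ell$, so Proposition 1(b) gives $\limsup|e_k|\le280\sqrt\kappa\,\ell$. The bound on $u+\varphi$ follows. ∎

## Appendix B: Proof of Theorem 3

In this and the following appendices, $x$, $u$ and $\varphi$ are divided by $\ell$, so that $\ell=1$. Fix a controller, an initial state and $i$. Put $f=x^{(i)}$ and $m=n-i$. If $E_i(\mathcal C)=\infty$, there is nothing to prove. Otherwise, let $X>E_i(\mathcal C)$.

**A uniform bound.** A *history* of length $k\in\mathbb N$ is an admissible pair $b,\varphi$ on $[0,k]$. It determines the trajectory on $[0,k]$ and the input $u_k$.

There is a history, of length $k_0$ say, all of whose continuations satisfy $|f(t)|\le X$ for $t\ge k_0$. Otherwise every history could be extended to one that violates this bound again. Repeating the extension would give an admissible pair with $\limsup|f|\ge X$.

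From now on, only continuations of this history and indices $k\ge k_0$ are considered. Over all of them, define

$$P=\sup|u_k+\varphi(k)|,\qquad V=\sup v(k).$$

**From $P$ to $X$.** Let $0\le j\le m$. Suppose that $f^{(j)}$ has constant sign and magnitude at least $a$ on an interval of length $T$. The $j$th finite difference of $f$ with step $T/n$ then has magnitude between $a(T/n)^j$ and $2^jX$. This gives the Landau–Kolmogorov type estimate

$$X\ge a\,\big(T/(2n)\big)^j. \tag{15}$$

Continue a history for one step with $b=1$ and constant $\varphi$. Then $f^{(m)}=\dot v=u_k+\varphi(k)$ on this step, so (15) shows that $P<\infty$. Moreover, $v$ changes by $u_k+\varphi(k)$, and hence

$$\sup|v(k)|\ge P/2. \tag{16}$$

Alternatively, continue forever with $b=\rho$ and constant $\varphi$, so that $|\dot v|\le\rho P$. For any $\bar P>P$, $v$ keeps its sign and at least half its magnitude for the time $\kappa|v(k)|/(2\bar P)$. By (15),

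$$X\ge\frac{|v(k)|}2\left(\frac{\kappa|v(k)|}{4n\bar P}\right)^{m-1}.$$

Therefore $V<\infty$, and (16) yields

$$X\ge\frac P4\left(\frac\kappa{8n}\right)^{m-1}. \tag{17}$$

**Lower bound for $P$.** Continuing for one step with $b=1$ and $\dot\varphi=1$ shows that

$$u_k+\varphi(k)\le V-v(k)-\tfrac12. \tag{18}$$

Taking $v(k)$ close to $V$ gives $P\ge1/2$.

Suppose that $(P+1)^2<\kappa/4$. Put $N=\lceil P\rceil$ and $c=\rho(P+1)$, so that $c\le Nc<1/4$. Choose a history of length $j$ with $V-v(j)\le1/4-Nc$.

For $r=0,\dots,N$, a family of its continuations to time $j+r$ is constructed. All members share one trajectory, with $v(j+r)=v(j)-rc$, and their values $\varphi(j+r)$ fill an interval of length $r$. For $r=0$, the family is the chosen history.

All members of such a family receive the same input $u_{j+r}$. By (18) and the definition of $P$, they satisfy

$$-P\le u_{j+r}+\varphi(j+r)\le-\tfrac14. \tag{19}$$

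If $r<N$, continue every member with every constant slope $\dot\varphi\in[-1,0]$ and with $b=c/|u_{j+r}+\varphi|$. By (19), $b\in[\rho,4c]\subset[\rho,1]$. All these continuations have $x^{(n)}=-c$, and they form the next family.

For $r=N$, (19) places an interval of length at least $P$ inside $[-P,-1/4]$, which is impossible. Hence $3P\ge P+1\ge\sqrt\kappa/2$. Inserting $P\ge\sqrt\kappa/6$ in (17) and letting $X\downarrow E_i(\mathcal C)$ proves the bound. The members of each family share their whole trajectory, so the last claim holds as well. ∎

## Appendix C: Proof of Theorem 4

The number $\mu$ solves $4\mu^2(1+\mu^2)=25/4$. For a parameter $\gamma$ close to $1$, put $Z=5\gamma/2$, $z_s=Z\mu^2/(1+\mu^2)$ and

$$\omega(z)=\begin{cases}z/\mu,&0\le z\le z_s,\\ \sqrt{4\gamma^2\mu^2-(Z-z)^2},&z_s\le z\le Z,\\ 2\gamma\mu,&z\ge Z.\end{cases}$$

The three pieces join with equal values and slopes. Thus $\omega$ is nondecreasing and concave, and $\omega'$ is Lipschitz continuous. Moreover,

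$$\omega'(z)\le1/\mu,\qquad\omega(z)\omega'(z)\le(Z-z)_+. \tag{20}$$

The first relation is an equality for $z\le z_s$, and the second for $z\ge z_s$. Below, $\gamma$ is fixed and $\kappa$ is large in terms of $\gamma$. All $o(1)$ terms are uniform in the other variables.

In both parts of the proof, $\varphi(k)$ ranges over an interval of length $B$. The corresponding interval for $u_k+\varphi(k)$ is written as $[-p,q]$, so that $p+q=B$.

### Lower Bound

Let $\gamma<1$, and suppose that $E_0(\mathcal C)<X=\gamma^2\mu\sqrt\kappa$. Use the setting of Appendix B, now with $v=x$. Put

$$z=V-x_k,\qquad\Omega(z)=\sqrt\kappa\,\omega(z)-1,\qquad\eta=\sqrt{2\rho(2X+1)}=o(1).$$

Families of histories with common *samples* are constructed, whose values $\varphi(k)$ fill an interval of length $B\ge\Omega(z)$. The first family is a single history with $z\le\rho$ and $B=0$.

For any such family, (18) and a continuation with $b=1$, $\dot\varphi=-1$ give

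$$q\le z-\tfrac12,\qquad p+\tfrac12\le2X. \tag{21}$$

Let $B\ge\Omega(z)$ and $z<Z$. Then $p\ge\Omega(z)_+-z+\frac12\ge\frac14\ge\eta$. The middle inequality is clear for $z\le1/4$, and otherwise it follows from $\Omega(1/4)\to\infty$.

The next family is chosen to have the common increment $d=-\rho(p+\frac12)$. Take any end value $a_1\in[-p-1,\ \min(q,-\eta)+1]$. Then $a_0=\max(-p,a_1-1)$ lies in $[-p,\min(q,-\eta)]$, and $|a_1-a_0|\le1$. Continue a member with $u_k+\varphi(k)=a_0$ so that $u_k+\varphi$ moves linearly to $a_1$. For $t\in[0,1]$,

$$-p-t\le u_k+\varphi(k+t)\le t-\eta.$$

With $b=\rho$, the increment of $x$ is at least $d$. With $b=1$ for $t\le\eta$ and $b=\rho$ afterwards, it is at most $(\rho-\eta^2)/2\le d$. A convex combination of these two coefficients produces exactly $d$. The new family therefore has

$$z^+=z+\rho(p+\tfrac12),\qquad B^+=B+2-(q+\eta)_+.$$

By (21), $B^+-B\ge\min(2,\frac52-z-\eta)>0$. By concavity, (20) and (21),

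$$\Omega(z^+)-\Omega(z)\le\frac{\omega'(z)\,(p+\frac12)}{\sqrt\kappa}<2. \tag{22}$$

**Case 1:** $q+\eta\le0$ or $B\ge\Omega(z)+2$. Then (22) directly gives $B^+\ge\Omega(z^+)$.

**Case 2:** $q+\eta>0$ and $B<\Omega(z)+2$. Then $p+\frac12\le\sqrt\kappa\,\omega(z)+2$. Since $Z<5/2$, (20) and (22) give

$$\Omega(z^+)-\Omega(z)\le Z-z+o(1)\le\tfrac52-z-\eta\le B^+-B.$$

Thus $B\ge\Omega(z)$ persists. Each step increases $z$ by at least $\rho/2$ and by at most $2\rho X=o(1)$. Eventually $Z\le z\le3$, and then $B\ge2\gamma\mu\sqrt\kappa-1$. However, (21) gives $B\le2\gamma^2\mu\sqrt\kappa+2$. This is a contradiction for large $\kappa$, so $E_0^*\ge\gamma^2\mu\sqrt\kappa$.

### Upper Bound

Let $\gamma>1$, so that $z_s>1$. Now put

$$\Omega(z)=\sqrt\kappa\,\omega(z)+4,\qquad\bar\Omega=\Omega(Z),\qquad p_0=2\gamma^2\mu\sqrt\kappa,\qquad M_0=\gamma^3\mu\sqrt\kappa.$$

For large $\kappa$, concavity gives

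$$\Omega(z)\ge\min(z+4,\bar\Omega). \tag{23}$$

The controller maintains an interval that contains $\varphi(k)$, as in set-membership estimation [12]. By (4), $e_k$ lies between $d=d_k$ and $\kappa d$. Hence $u_k+\varphi(k+1)$ lies in

$$\big[\max(-p,\min(d,\kappa d))-1,\ \ \min(q,\max(d,\kappa d))+1\big].$$

This defines the next interval, whose length is

$$B^+=\begin{cases}2+\min(q,d)+\min(p,\kappa|d|),&d\le0,\\2+\min(q,\kappa d)+\min(p,-d),&d>0.\end{cases} \tag{24}$$

Start with $u_0=0$ and $p=q=\infty$, which gives a finite $B$ after one step. Then choose $u_k$ so that $p=q$. This gives $B^+\le2+B/2$, so $B\le5$ after finitely many steps.

At that moment set $M=\max(M_0,|x_k|+Z)$. From then on, let $M^+=\max(M_0,M-\rho)$ and $z=M-|x_k|$. For $x_k\ge0$, choose $u_k$ so that

$$p=p_0\quad\text{if }z<z_s,\qquad\qquad q=\min\big(z-\tfrac12-\rho,\ B/2\big)\quad\text{if }z\ge z_s. \tag{25}$$

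For $x_k<0$, the roles of $p$ and $q$ are exchanged.

It is shown that the conditions $z\ge0$ and $B\le\Omega(z)$, which hold initially, persist and imply $|x(t)|\le M$ on the current step. By symmetry, let $x_k\ge0$.

If $z<z_s$, then $q\le\bar\Omega-p_0\le-2$. Thus $x$ decreases during the step, and $d\le-\rho$. If $z\ge z_s$, then $0\le q\le p$ and $x(t)\le x_k+q+\frac12\le M-\rho$.

In both situations,

$$p+\tfrac12\le\max(M_0,\,2M_0-z)\le M^++x_k. \tag{26}$$

Indeed, $p$ equals $p_0$ with $z<z_s$, or $B-z+\frac12+\rho$, or $B/2$. Each value satisfies (26) for large $\kappa$. Therefore $x(t)\ge x_k-p-\frac12\ge-M^+$, and $|x(t)|\le M$ follows. It remains to check the two conditions at the next sample.

**Case 1:** $d>0$. Then $z\ge z_s$ and $z^+\ge z-\rho-d\ge q+\frac12-d\ge0$. By (24), $B^+\le2+q-d\le\min(z^++2,\bar\Omega)$. Now (23) gives $B^+\le\Omega(z^+)$.

**Case 2:** $d\le0$. By (26), $z^+\ge\min(z_1,z_2)$, where

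$$z_1=z+|d|-\rho\ge0,\qquad z_2=p+\tfrac12-|d|\ge0.$$

By (24), $B^+\le z_2+2$. It suffices to prove $B^+\le\Omega(z_1)$, because then $B^+\le\bar\Omega$, and (23) gives $B^+\le\Omega(z_2)$ too.

**Case 2.a:** $z<z_s$. Let $J=(p_0-\kappa|d|)_+$. Then $B^+\le\Omega(z)+2-J$ and $z_1\ge z+\rho p_0-\rho(J+1)$. The function $\Omega$ is nondecreasing with slope at most $\sqrt\kappa/\mu$, and $\omega'(z)=1/\mu$. Hence

$$\Omega(z_1)\ge\Omega(z+\rho p_0)-\frac{J+1}{\mu\sqrt\kappa}\ge\Omega(z)+2\gamma^2-o(1)-J\ge B^+.$$

**Case 2.b:** $z\ge z_s$. Since $z_1\ge z-\rho$, it may be assumed that $B^+>\Omega(z-\rho)$, and thus $B^+>\Omega(z)-1$. By (24), $B^+\le2+\min(p,\kappa|d|)$. As $\Omega(z)\ge\Omega(z_s)\to\infty$, this excludes $p=B/2$. Therefore $q=z-\frac12-\rho$ and

$$B^+\le\Omega(z)+\tfrac52-z+\rho.$$

Also $\kappa|d|\ge B^+-2\ge\sqrt\kappa\,\omega(z)+1$, so $z_1\ge z+\omega(z)/\sqrt\kappa$. With the second equality in (20) and $Z>5/2$,

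$$\Omega(z_1)\ge\Omega(z)+(Z-z)_+-o(1)\ge B^+.$$

This covers all cases. Since $M$ reaches $M_0$ after finitely many steps, $E_0^*\le\gamma^3\mu\sqrt\kappa$ for large $\kappa$. Letting $\gamma\to1$ in both bounds proves the theorem. ∎

## Appendix D: Proof of Theorem 5

In normalized units, (3) reads $u_k=\nu_k+F(x_k)$, $\nu_{k+1}=\nu_k+G(x_k)$, where $F$ is arbitrary and $xG(x)\le0$.

**Lower bound.** Assume $\kappa>13$ and $E_0(\mathcal C)<X<\infty$. In the setting of Appendix B, $1/2\le P<\infty$, and $X\ge P/2$ by (16).

Take a history with $a=|u_k+\varphi(k)|>0$. Continue it for one step with constant $\varphi$ and any constant $b\in[\rho,1]$. Then $x_{k+1}$ ranges over an interval $I$ of length $(1-\rho)a$, while $Q=\nu_{k+1}+\varphi(k+1)$ does not depend on $b$. Hence

$$|F(x)+Q|\le P\quad\text{for all }x\in I. \tag{27}$$

One of the two open halves of $I$, called $I'$, does not contain zero. Suppose that $I'\subset(0,\infty)$; the other case is symmetric. Place $x_{k+1}$ at the midpoint of $I'$, and continue with $b=\rho$ and $\dot\varphi=-1$.

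While the samples stay in $I'$, the sum $\nu+\varphi$ decreases by at least one per step. If they are still in $I'$ after $N$ steps, (27) gives $-P\le u+\varphi\le P-N$ at that sample. The samples therefore leave $I'$ within $2P+1$ steps. Each step moves $x$ by at most $\rho(P+\frac12)$, so

$$\rho\,(2P+1)(P+\tfrac12)\ge(1-\rho)\,a/4.$$

Letting $a\to P$ gives $(2P+1)^2\ge(\kappa-1)P/2$. For $P\ge1/2$, the left side is at most $P(4P+6)$. Thus $P\ge(\kappa-13)/8$, and $X\ge P/2$ proves the claim.

**Upper bound.** Take $F(x)=-x$ and $G(x)=-\rho x/2$. With $Q_k=\nu_k+\varphi(\tau_k)$, (4) gives $e_k=Q_k-x_k$ and

$$\begin{aligned}x_{k+1}&=(1-b_k)x_k+b_kQ_k,\\ Q_{k+1}&=(1-\tfrac\rho2)Q_k+\tfrac\rho2e_k+\delta_{k+1},\\ e_{k+1}&=(1-b_k)e_k-\tfrac\rho2x_k+\delta_{k+1},\end{aligned}$$

where $|\delta_{k+1}|\le2$. For every $R\ge12\kappa$, the set defined by $|x|,|Q|\le R$ and $|e|\le R/2+2\kappa$ is forward invariant. All three sequences are therefore bounded.

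The upper limits $\bar x,\bar Q,\bar e$ of their magnitudes satisfy $\bar x\le\bar Q\le\bar e+4\kappa$ and $\bar e\le\bar x/2+2\kappa$. Hence $\bar x\le12\kappa$ and $\bar e\le8\kappa$. Between samples, $|x(t)|\le|x_k|+|e_k|+1$, so $\limsup|x(t)|\le21\kappa$. ∎
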